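# A short proof of the central limit theorem for matching with general weights

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the central limit theorem of Meng, Smith and Miratrix (2025) for matching estimators of the average treatment effect on the treated. A union bound shows that each matched set overlaps only logarithmically many others. This one estimate yields both normality of the outcome noise and concentration of its conditional variance. We need no catchment-area geometry, martingale limit theorem or limiting variance.

The theorem as printed is false for some matching procedures, and we give a counterexample. We identify the missing condition, show that it is necessary as well as sufficient, and verify it for nearest neighbor, radius, kernel, local synthetic control and optimal pair matching. The same estimate also yields a consistent variance estimator.

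## 1 Introduction

Matching estimators compare each treated unit with a weighted average of similar controls. Population inference must account for noise in the outcomes and for the sampling of the treated units. Because controls can be reused, the variance of the noise is itself a random function of the covariates.

Abadie and Imbens (2006) developed the asymptotic theory for a fixed number of nearest neighbors. Later work treats matching without replacement (Abadie and Imbens, 2012; Jin, 2026), a growing number of neighbors (Lin et al., 2023) and calipers (Kormos et al., 2023). Meng, Smith and Miratrix (2025), henceforth MSM, state one central limit theorem for all procedures whose matching radii have exponential tails. This result, their Theorem 3.2, is our subject.

Two steps of their proof do not hold at that generality. The Lindeberg condition is checked with a lemma of Abadie and Imbens (2006) that concerns nearest neighbors only. The two error components are then combined as though the random variance were constant. The second step matters: for matched triple-differences estimators, Liu (2026) gives simulation evidence that switching between two matching procedures can destroy normality.

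We contribute the following.

- **A Short Proof.** We derive the theorem from a counting bound, Lyapunov's theorem and the Efron–Stein inequality. Appendix A contains the entire argument.
- **The Exact Scope of the Theorem.** We refute the unrestricted statement. For a given design, it holds for all treatment effect functions exactly when the hypothesis of our theorem does.
- **Variance Estimation.** The counting bound also settles the consistency claims that accompany the theorem. MSM's total variance estimator is consistent when the control variance is constant, and a reweighted version is consistent under heteroskedasticity.

## 2 Problem Setup

### 2.1 Model

Unit $i$ has a treatment label $Z_i\in\{0,1\}$, covariates $X_i\in\mathbb R^k$ and outcome $Y_i=Y_i(Z_i)$. The treated set $\mathcal T$ has $m=n_T$ units, and the control set $\mathcal C$ has $n_C$. Write $f_z(x)=E[Y(z)\mid X=x]$ and $\epsilon_i=Y_i-f_{Z_i}(X_i)$. Assumptions 1–5 are those of MSM.

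**Assumption 1 (Compact support).** $X$ has compact support, on which its density is bounded above and away from zero.

**Assumption 2 (Unconfoundedness and overlap).** $(Y(0),Y(1))$ is independent of $Z$ given $X$, and $P(Z=1\mid X)<1-\eta$ for some $\eta>0$.

**Assumption 3 (Sampling).** Given the labels, the units are independent, and unit $i$ follows the law of $(Y,X)$ given $Z=Z_i$. Moreover $m^r/n_C\to\theta\in(0,\infty)$ for some $r\ge1$.

In particular, $m/n_C$ is bounded and each group has a bounded covariate density. We condition on the labels throughout and let $m\to\infty$. The limit theorems pass to random labels by dominated convergence.

### 2.2 Estimand and the Estimator

Let $\tau(x)=f_1(x)-f_0(x)$. The estimand is $\tau=E[\tau(X)\mid Z=1]$.

A matching procedure gives each $t\in\mathcal T$ a set $\mathcal C_t\subseteq\mathcal C$ and weights $w_{jt}\ge0$ that vanish outside $\mathcal C_t$ and sum to one over $j$. The sets and weights are functions of the covariates and labels, as MSM's variance formula presupposes. Put

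$$
\Delta_t=Y_t-\sum_j w_{jt}Y_j,\qquad \hat\tau=\frac1m\sum_t\Delta_t,\qquad w_j=\sum_t w_{jt},\qquad r_t=\max_{j\in\mathcal C_t}\|X_t-X_j\|.
$$

**Assumption 4 (Exponential tail).** There are $C_1,C_2>0$ such that $P(n_C^{1/k}r_t>u)\le C_1e^{-C_2u^k}$ for all $t$, all $u\ge0$ and all sample sizes.

## 3 The Inference Problem

The estimation error splits as $\hat\tau-\tau=B_n+E_n+P_n$, where

$$
B_n=\frac1m\sum_{t,j}w_{jt}\{f_0(X_t)-f_0(X_j)\},\quad
E_n=\frac1m\Big(\sum_t\epsilon_t-\sum_jw_j\epsilon_j\Big),\quad
P_n=\frac1m\sum_t\{\tau(X_t)-\tau\}.
$$

These are the matching bias, the outcome noise and the sampling error of the treated group.

### 3.1 Variance Components

**Assumption 5 (Regular error variances).** The functions $\sigma_z^2(x)=\operatorname{Var}(Y(z)\mid X=x)$ are uniformly continuous, with values in $[\sigma_{\min}^2,\sigma_{\max}^2]\subset(0,\infty)$. Also $E[|\epsilon_i|^{2+\delta}\mid X_i]\le C$ for some $\delta>0$ and $C<\infty$.

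Let $\mathcal F$ be the $\sigma$-field of all covariates. Let $v=\operatorname{Var}(\tau(X)\mid Z=1)$, which must be finite for the theorem to be stated. With $V_E=E[E_n^2\mid\mathcal F]$ and $V_P=v/m$, define

$$
V=m(V_E+V_P)=v+\frac1m\sum_t\sigma_1^2(X_t)+\frac1m\sum_jw_j^2\sigma_0^2(X_j). \tag{1}
$$

Set $H_n=\sqrt m\,P_n$ and $G_n=E_n/\sqrt{V_E}$. The statistic of interest is

$$
T_n=\frac{\sqrt m\,(\hat\tau-B_n-\tau)}{\sqrt V}=\frac{H_n}{\sqrt V}+\sqrt{1-\frac vV}\;G_n. \tag{2}
$$

MSM assert that $T_n\xrightarrow{d}N(0,1)$ under Assumptions 1–5. (Their denominator $V^{-1/2}$ is a misprint for $V^{1/2}$.)

### 3.2 A Bound on Control Reuse

Let

$$
D=\max_{t\in\mathcal T}\big|\{s\in\mathcal T:\mathcal C_s\cap\mathcal C_t\ne\emptyset\}\big|.
$$

Then $1\le D\le m$, and $w_j\le D$ for every control $j$.

**Lemma 1 (Logarithmic reuse).** *Under Assumptions 1–4, $\max_t r_t\xrightarrow{p}0$ and $E[D^2]=O(\log^2m)$.*

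*Proof:* See Appendix A.1.

### 3.3 The Central Limit Theorem

Both $H_n$ and $V$ depend on the treated covariates. The pair $(H_n,1/V)$ is tight, since $E[H_n^2]=v$ and $V\ge\sigma_{\min}^2$. The condition missing from the printed theorem is their asymptotic independence.

**Condition (I).** Every subsequential limit in distribution of $(H_n,1/V)$ has independent coordinates.

**Theorem 1 (Central Limit Theorem).** *Let Assumptions 1–5 hold.*

*(a) For every matching procedure, $(H_n,G_n)\xrightarrow{d}N(0,\operatorname{diag}(v,1))$.*

*(b) Under Condition (I), $T_n\xrightarrow{d}N(0,1)$.*

*(c) Condition (I) holds automatically in each of the following cases:*

1. *The weights of each treated unit $t$ depend only on $X_t$ and the control covariates.*
2. *Each treated unit has a fixed number $M$ of equally weighted controls, and no control is reused.*
3. *The procedure is arbitrary and $v=0$.*

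*Proof:* See Appendix A.2.

Case 1 contains nearest neighbor, radius and caliper matching with replacement. The weights may be uniform, kernel-based or the local synthetic control weights of Che et al. (2024), and the caliper may adapt to the nearby controls. Case 2 contains optimal and greedy $1{:}M$ matching without replacement. As in MSM, Assumption 4 remains a hypothesis on the procedure.

If $f_0$ is Lipschitz, Assumption 4 gives $E|B_n|=O(n_C^{-1/k})$, so $B_n$ can be dropped when $k<2r$. This recovers MSM's side remark on $k\le2$, except for $k=2$, $r=1$. Their own bias rate does not cover that case, and we do not claim it.

### 3.4 Necessity of the Independence Condition

**Theorem 2 (Sharpness).**

*(a) There is a model and a matching procedure satisfying Assumptions 1–5 for which $T_n$ does not converge to $N(0,1)$.*

*(b) Let Assumptions 1–5 hold. Suppose that $T_n\xrightarrow{d}N(0,1)$ whenever $f_1$ is replaced by $f_0+a(f_1-f_0)$, $a>0$, with the covariates, errors and procedure unchanged. Then Condition (I) holds.*

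*Proof:* See Appendix B.

The rescaling in (b) preserves all five assumptions, so the printed theorem asserts normality for every $a$. Hence, whenever the printed theorem is true for a given covariate law, error law and procedure, the hypothesis of Theorem 1(b) is met. In this sense Theorem 1 has the full strength that the statement admits.

### 3.5 Comparison with Earlier Proofs

A proof has two tasks: showing that no control dominates the noise, and handling the randomness of $V$.

For the first task, Abadie and Imbens (2006) bound all moments of the number of times a control is used, through the volume of its catchment area. MSM import that result. We bound only the largest weight, by counting points in a ball. This idea appears in Armstrong and Kolesár (2021), for nearest neighbor matching and an estimand conditional on the covariates, where the second task does not arise.

For the second task, the martingale approach of Abadie and Imbens (2012) requires the conditional variance to converge. This is easy without replacement, and our case 2 is essentially their observation. With replacement it is much harder. Chen and Han (2024) establish convergence for a fixed number of neighbors and continuous densities, by analyzing higher-order Voronoi cells. Shi et al. (2024) use stabilization theory. These papers also obtain results that we do not, namely an explicit limiting variance and rates of approximation.

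Our simplification is that $V$ need not converge. It suffices that $V$ be close to a function of the control covariates, because these are independent of $H_n$. The Efron–Stein inequality gives this directly from the bound already used for the first task. That inequality is a familiar tool for nearest neighbor statistics (Devroye et al., 2018), and Jin (2026) applies it to the optimal matching objective.

## 4 The Standard Error Estimator

Let $s_t^2$ be the sample variance of the outcomes in $\mathcal C_t$, and put

$$
S^2=\frac{\sum_t|\mathcal C_t|s_t^2}{\sum_t|\mathcal C_t|},\qquad
b_t=\sum_jw_{jt}(w_j-w_{jt})=\sum_{s\ne t}\sum_jw_{js}w_{jt}.
$$

Thus $b_t\in[0,D]$ measures how much weight $t$ shares with other treated units. MSM's estimators are

$$
\hat V_E=S^2\Big(\frac1m+\frac1{m^2}\sum_jw_j^2\Big),\qquad
\hat V=\frac1m\sum_t\big\{(\Delta_t-\hat\tau)^2+b_tS^2\big\}.
$$

We also consider

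$$
\tilde V=\frac1m\sum_t\big\{(\Delta_t-\hat\tau)^2+b_ts_t^2\big\}.
$$

This has the form of the Abadie and Imbens (2006) estimator, with the local variances taken from the existing matched sets.

**Theorem 3 (Variance Estimation).** *Let Assumptions 1–5 hold, let $f_0$ and $f_1$ be continuous, and let $|\mathcal C_t|\ge2$ for all $t$. Then $\hat V_E-V_E=O_p(1/m)$, $\tilde V-V\xrightarrow{p}0$, and*

$$
\hat V-V=\frac1m\sum_tb_t\{S^2-\sigma_0^2(X_t)\}+o_p(1). \tag{3}
$$

*The right side is $o_p(1)$ if $\sigma_0^2$ is constant. Otherwise it need not be, even for two-nearest-neighbor matching.*

*Proof:* See Appendix C.

By Slutsky's theorem, $\tilde V$ may therefore replace $V$ in Theorem 1(b). Like $\hat V$, it requires no matching within treatment groups.

## 5 Conclusion

One bound on the overlap of matched sets controls both the outcome noise and its random variance. It gives the central limit theorem under a condition that cannot be removed and that the standard procedures satisfy. We have not verified Condition (I) for procedures that couple the treated units in other ways, such as full matching or matching with replacement under an estimated metric.

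# Appendix

## A Proof of the Central Limit Theorem

Besides the classical and Lyapunov central limit theorems, we use the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1). It states that if $F$ is a square-integrable function of independent variables, and each $F_t$ is a square-integrable function of all but the $t$th, then $\operatorname{Var}F\le\sum_tE(F-F_t)^2$.

### A.1 Proof of Lemma 1

Define $\rho$ by $\rho^k=3\log m/(C_2n_C)$, so that $\rho\to0$. Assumption 4 and a union bound give $P(\max_tr_t>\rho)\le C_1m^{-2}$.

If all radii are at most $\rho$ and $D>q$, then some treated unit has $q$ other treated units within distance $2\rho$. A ball of radius $2\rho$ has probability at most $c\log m/m$ under the treated law, for a constant $c\ge1$. Take $q=\lceil e^2c\log m\rceil$ and use $\binom mq\le(em/q)^q$:

$$
P(D>q)\le\frac{C_1}{m^2}+m\binom mq\Big(\frac{c\log m}{m}\Big)^q
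\le\frac{C_1}{m^2}+me^{-q}\le\frac{C_1+1}{m^2}.
$$

Since $D\le m$, we obtain $E[D^2]\le q^2+C_1+1$. ∎

### A.2 Proof of Theorem 1

**Step 1: The noise, and part (a).** Given $\mathcal F$, the sum $mE_n=\sum_ia_i\epsilon_i$ has independent centered terms, with $a_t=1$ and $a_j=-w_j$. Its variance $s^2$ satisfies $s^2\ge\sigma_{\min}^2\sum_ia_i^2\ge\sigma_{\min}^2m$. Since $|a_i|\le D$, its Lyapunov ratio is at most

$$
\frac{CD^\delta\sum_ia_i^2}{s^{2+\delta}}\le\frac{C}{\sigma_{\min}^{2+\delta}}\Big(\frac D{\sqrt m}\Big)^\delta\xrightarrow{p}0,
$$

by Lemma 1. Apply Lyapunov's theorem along subsequences on which this bound tends to zero almost surely. It gives $E[e^{iuG_n}\mid\mathcal F]\to e^{-u^2/2}$ in probability, and hence in $L^1$. For any $\mathcal F$-measurable real variables $A_n$, therefore,

$$
E[e^{iA_n+iuG_n}]=e^{-u^2/2}E[e^{iA_n}]+o(1). \tag{4}
$$

The classical central limit theorem gives $H_n\xrightarrow{d}N(0,v)$. Taking $A_n$ to be a multiple of $H_n$ proves (a).

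**Step 2: Combining the errors, and part (b).** Every subsequence has a further subsequence along which $(H_n,1/V)$ converges in distribution, say to $(H,R)$. By (4), $(H_n,1/V,G_n)\xrightarrow{d}(H,R,G)$, where $G\sim N(0,1)$ is independent of $(H,R)$. By (2),

$$
T_n\xrightarrow{d}\sqrt R\,H+\sqrt{1-vR}\;G.
$$

Under Condition (I), $H\sim N(0,v)$ is independent of $R$. Given $R$, the limit is then centered normal with variance $vR+(1-vR)=1$. This proves (b).

**Step 3: The random variance, and part (c).** In case 1, obtain $V_t$ from (1) by deleting $\sigma_1^2(X_t)$ and replacing each $w_j$ by $w_j-w_{jt}$. Then $V_t$ does not depend on $X_t$, and

$$
0\le V-V_t\le\frac{\sigma_{\max}^2}{m}\Big(1+2\sum_jw_jw_{jt}\Big)\le\frac{3\sigma_{\max}^2D}{m}.
$$

Let $\bar V$ be the conditional mean of $V$ given the control covariates. Apply the Efron–Stein inequality to the treated covariates, with the controls fixed, and take expectations:

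$$
E(V-\bar V)^2\le\frac{9\sigma_{\max}^4E[D^2]}{m}\to0. \tag{5}
$$

Both $V$ and $\bar V$ are at least $\sigma_{\min}^2$, so $1/V-1/\bar V\xrightarrow{p}0$. Now $\bar V$ is independent of $H_n$, and independence is preserved under weak limits. This gives Condition (I).

In case 2, $w_j^2=w_j/M$. Uniform continuity and $\max_tr_t\xrightarrow{p}0$ give

$$
\frac1m\sum_jw_j^2\sigma_0^2(X_j)=\frac1{mM}\sum_{t,j}w_{jt}\sigma_0^2(X_j)=\frac1{mM}\sum_t\sigma_0^2(X_t)+o_p(1).
$$

By the law of large numbers, $V$ converges in probability to a constant. In case 3, $H_n=0$. In both cases one coordinate of the limit is constant, so Condition (I) holds. ∎

## B Proof of Theorem 2

### B.1 A Counterexample

Let both groups be uniform on $[0,1]$, and let $\mathcal C_t$ consist of the two nearest controls. For $0\le x\le1$ and $N\sim\operatorname{Bin}(n_C,x)$,

$$
P(r_t>x)\le P(N\le1)\le2E[2^{-N}]\le2e^{-n_Cx/2}. \tag{6}
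$$

Thus Assumption 4 holds and $E[r_t]\le4/n_C$.

If $\mathcal C_s$ and $\mathcal C_t$ meet, then $|X_s-X_t|\le2\max(r_s,r_t)$. For $s\ne t$, $X_s$ is independent of $(X_t,r_t)$, so this event has probability at most $8E[r_t]\le32/n_C$. With equal weights $1/2$, we have $\sum_jw_{js}w_{jt}\le1/2$, and so

$$
E\sum_tb_t\le\frac{16m^2}{n_C}. \tag{7}
$$

Now take $n_C=99m$, standard normal errors, $f_0=0$ and $f_1(x)=\sqrt{12}\,x$, so that $v=1$. We use a switching rule, as in Liu (2026). If the treated covariate mean exceeds $1/2$, that is, if $H_n>0$, put all weight on the nearest control. Otherwise use equal weights.

Let $V'$ and $V''$ be the values of (1) under these two weightings. Then $V'\ge3$, while (7) gives

$$
E[V'']=\frac52+\frac1mE\sum_tb_t\le\frac52+\frac{16}{99}<2.7.
$$

By (5), $V''$ is within $o(1)$ in $L^2$ of a variable that has the same mean and is independent of $H_n$. Using $E[G_n\mid\mathcal F]=0$ and Jensen's inequality,

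$$
E[T_n]=E\frac{H_n^+}{\sqrt{V'}}-E\frac{H_n^-}{\sqrt{V''}}
\le\frac{E[H_n^+]}{\sqrt3}-\frac{E[H_n^-]}{\sqrt{2.7}}+o(1).
$$

Both $E[H_n^+]$ and $E[H_n^-]$ tend to $(2\pi)^{-1/2}$, so $\limsup E[T_n]<0$. However, (2) gives $E[T_n^2]\le E[H_n^2+G_n^2]=2$. Convergence to $N(0,1)$ would therefore force $E[T_n]\to0$, a contradiction.

The example also works with independent labels and propensity $1/100$. In that case $n_C/m\to99$ almost surely, and Fatou's lemma applies to the bounded conditional means. ∎

### B.2 The Converse

We may assume $v>0$. The variable $L_n=v/(mV_E)$ lies in $[0,v/\sigma_{\min}^2]$, and $1/V=L_n/\{v(1+L_n)\}$. It suffices to show that any subsequential limit $(H,L)$ of $(H_n/\sqrt v,L_n)$ has independent coordinates. Here $H\sim N(0,1)$.

Rescaling the effect by $a$ leaves $V_E$ unchanged. By (2) and (4), the rescaled statistic converges along the subsequence to

$$
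\lambda H+\sqrt{1-\lambda^2}\,G,\qquad \lambda^2=\frac{a^2L}{1+a^2L},
$$

where $G\sim N(0,1)$ is independent of $(H,L)$. By hypothesis, this limit is standard normal for every $a>0$.

Let $h_d$ be the Hermite polynomials, defined by $e^{ux-u^2/2}=\sum_dh_d(x)u^d/d!$. This generating function gives $E[h_d(\lambda x+\sqrt{1-\lambda^2}\,G)]=\lambda^dh_d(x)$ for fixed $\lambda$ and $x$. In particular, $h_d$ has standard normal mean zero for $d\ge1$. Hence

$$
E\big[h_d(H)\,L^{d/2}(1+a^2L)^{-d/2}\big]=0\qquad(d\ge1,\ a>0).
$$

Since $L$ is bounded, we may expand in powers of $a^2$ near zero. No coefficient $\binom{-d/2}{\ell}$ vanishes, so $E[h_d(H)L^{d/2}L^\ell]=0$ for every integer $\ell\ge0$.

By the Weierstrass approximation theorem, $E[h_d(H)\mid L]=0$ almost surely on $\{L>0\}$. Because $E[h_d(H)]=0$, the same holds on $\{L=0\}$. Given $L$, the variable $H$ therefore has the standard normal moments, which determine its law. Thus $H$ and $L$ are independent. ∎

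## C Proof of Theorem 3

**Step 1: $V$ is tight.** Let $N_t(x)$ count the treated units within distance $x$ of $X_t$. The sum $\sum_jw_j^2$ is at most the number of ordered pairs $(s,t)$ whose matched sets meet. It is therefore at most $2\sum_tN_t(2r_t)$.

Given $X_t$, the variable $N_t(2\ell n_C^{-1/k})-1$ is binomial with mean $O(\ell^k)$. Splitting on $\ell=\lceil n_C^{1/k}r_t\rceil$ and applying Cauchy–Schwarz gives, for a constant $c'$,

$$
E[N_t(2r_t)]\le c'\sum_{\ell\ge1}\ell^ke^{-C_2(\ell-1)^k/2}<\infty.
$$

Hence $m^{-1}\sum_jw_j^2$, $m^{-1}\sum_tb_t$ and $V$ are all $O_p(1)$.

**Step 2: A law of large numbers.** Put $p=\min(2,1+\delta/2)$. Let $\xi_t$ be any one of $(\Delta_t-\tau)^2$, $b_ts_t^2$ and $|\mathcal C_t|s_t^2$. We claim that

$$
\frac1m\sum_t\big(\xi_t-E[\xi_t\mid\mathcal F]\big)\xrightarrow{p}0. \tag{8}
$$

The functions $f_z$ are bounded, and $s_t^2\le2|\mathcal C_t|^{-1}\sum_{j\in\mathcal C_t}Y_j^2$. By Minkowski's inequality, $(\Delta_t-\tau)^2$ and $s_t^2$ have bounded conditional $L^p$ norms. The count in Appendix A.1, applied to controls in balls of radius $\rho$, gives $\max_t|\mathcal C_t|=O_p(\log m)$. Since also $b_t\le D$, the largest conditional $L^p$ norm $K$ of the $\xi_t$ is $O_p(\log m)$.

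Greedy coloring splits $\mathcal T$ into at most $D$ classes, each with pairwise disjoint matched sets. Within a class, the $\xi_t$ are independent given $\mathcal F$.

For independent centered variables $\zeta_t$ and $1\le p\le2$, the inequality of von Bahr and Esseen (1965) states that $E|\sum\zeta_t|^p\le2\sum E|\zeta_t|^p$. Applied to each class, it bounds the conditional $L^p$ norm of the left side of (8) by $4DKm^{1/p-1}=o_p(1)$. This proves (8).

**Step 3: Conditional means.** The functions $f_0$ and $\sigma_0^2$ are uniformly continuous, and $\max_tr_t\xrightarrow{p}0$. So, uniformly in $t$ and $j\in\mathcal C_t$,

$$
E[s_t^2\mid\mathcal F]=\sigma_0^2(X_t)+o_p(1)=\sigma_0^2(X_j)+o_p(1).
$$

Likewise, uniformly in $t$,

$$
E[(\Delta_t-\tau)^2\mid\mathcal F]=\{\tau(X_t)-\tau\}^2+\sigma_1^2(X_t)+\sum_jw_{jt}^2\sigma_0^2(X_j)+o_p(1).
$$

Each of $B_n$, $E_n$ and $P_n$ is $o_p(1)$. Replacing $\hat\tau$ by $\tau$ therefore changes $\tilde V$ by only $(\hat\tau-\tau)^2=o_p(1)$. Using (8), Step 1 and the law of large numbers,

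$$
\tilde V=v+\frac1m\sum_t\sigma_1^2(X_t)+\frac1m\sum_{t,j}\big\{w_{jt}^2+w_{jt}(w_j-w_{jt})\big\}\sigma_0^2(X_j)+o_p(1)=V+o_p(1).
$$

Since $\hat V-\tilde V=m^{-1}\sum_tb_t(S^2-s_t^2)$, the same facts give (3). They also give

$$
S^2=\frac{\sum_t|\mathcal C_t|\sigma_0^2(X_t)}{\sum_t|\mathcal C_t|}+o_p(1). \tag{9}
$$

By (9) and Step 1, both $\hat V_E$ and $V_E$ are $O_p(1/m)$, and the right side of (3) is $o_p(1)$ when $\sigma_0^2$ is constant.

**Step 4: Failure under heteroskedasticity.** Let the covariates be uniform within each of $I_1=[0,1]$ and $I_2=[3,4]$. A treated unit falls in $I_1$ with probability $1/2$, and a control with probability $1/100$. Take $n_C=50m$ and $f_0=f_1=0$. In both groups, let the errors be normal with variance $3$ on $I_1$ and $1$ on $I_2$.

Use two nearest neighbors with equal weights. Assumption 4 follows as in (6), because the control density is bounded below on both intervals.

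Put $\beta_i=m^{-1}\sum_{t:X_t\in I_i}b_t$. By (9), $S^2\xrightarrow{p}2$, so (3) gives $V-\hat V=\beta_1-\beta_2+o_p(1)$.

Let $m_i$ and $n_i$ count the treated units and controls in $I_i$. With probability tending to one, $n_1,n_2\ge2$, and then all matches stay within their interval. On this event, Cauchy–Schwarz and (7) give

$$
\beta_1\ge\frac1m\Big(\frac{m_1^2}{n_1}-\frac{m_1}2\Big)\xrightarrow{p}\frac14,\qquad
E[\beta_2\mid m_2,n_2]\le\frac{16m_2^2}{mn_2}\xrightarrow{p}\frac8{99}.
$$

Markov's inequality yields $\limsup P(\beta_2>1/6)\le48/99$. Therefore $\liminf P(V-\hat V>1/13)>1/2$, and $\hat V$ is not consistent. ∎
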